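# Exact Convergence Rate and Sharp Sensitivity of the Continuous Gradient Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a solvable convex problem whose gradient is Lipschitz continuous on bounded sets, Bolte proved that the feasible trajectories of the continuous gradient projection method converge weakly, with values decaying like $O(1/t)$, for every stepsize $\mu$. We determine how far these two conclusions can be improved in that setting. First, we compute the exact worst-case error at every time $T$, given $\mu$, the initial distance to the solution set, and the initial error $\Delta$. As $\mu\to+\infty$, it decreases to a positive limit, equal to $e^{-T}\Delta$ precisely when $T\le\pi$ and equivalent to $e^{-\pi/2}\Delta/(2T)$ for large $T$. Second, a feasible perturbation of size $\delta$ of the initial point moves the limit point by $o(1/|\log\delta|)$. For an $L$-Lipschitz gradient, the dependence is known to be nonexpansive if $\mu L\le4$. For every $\mu L>4$, we show that the logarithmic estimate is optimal, already with two linear constraints in $\mathbb R^3$.

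**Key Words.** Gradient projection, worst-case analysis, lower bounds, Lyapunov functions, sensitivity to initial data.

## 1. Introduction

Consider a nonempty closed convex subset $C$ of a real Hilbert space $H$, the projection $P_C$ onto it, and a function $\phi:H\to\mathbb R$ such that:

$(\mathscr H)$ $\phi$ is convex and $\mathscr C^1$, $\nabla\phi$ is Lipschitz continuous on bounded sets, and $S=\operatorname{argmin}_C\phi\ne\emptyset$.

Given a stepsize $\mu>0$, the continuous gradient projection method reads

$$\text{(CGP)}\qquad \dot x(t)+x(t)=P_C[x(t)-\mu\nabla\phi(x(t))],\qquad x(0)=x_0\in C.$$

Extending the work of Antipin (Ref. 1), Bolte (Ref. 2, Theorems 2.1 and 3.1) showed that, for every $\mu$, there is a unique global solution, which stays in $C$ and converges weakly to some $x_\infty\in S$. If $x^*\in S$, $|x_0-x^*|\le R$, and $\phi(x_0)-\min_C\phi\le\Delta$, his proof gives

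$$\phi(x(t))-\min_C\phi\le\frac{R^2/(2\mu)+\Delta}{t+1},\qquad |x(t)-x^*|^2\le R^2+2\mu\Delta. \tag{1}$$

The steepest descent inclusion $\dot x+\mu\nabla\phi(x)+N_C(x)\ni0$ has two stronger properties (Ref. 3). Its error is $O(R^2/(\mu t))$, with no term in $\Delta$, and its limit point is a nonexpansive function of $x_0$. We ask how much of this remains true for (CGP).

Later studies have extended (CGP) to proximal maps and cocoercive operators (Ref. 4) and to variable stepsizes (Ref. 5), and have obtained faster rates under error bounds or Polyak–Łojasiewicz conditions (Refs. 5–7). Exact worst cases are known for several discrete methods through the performance estimation approach (Refs. 8–9), which has a counterpart for flows (Ref. 10). As for sensitivity, the operator governing (CGP) is monotone when $\nabla\phi$ is $L$-Lipschitz and $\mu L\le4$; see Zhao and Li (Ref. 11). We know of no earlier exact worst case for (CGP), and of no sharp stability estimate for its limit beyond that threshold.

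Section 2 introduces two families of time-dependent Lyapunov functionals. In Section 3, we follow the principle of Refs. 8–9 and look for problems that turn all the estimates into equalities. They are found, up to an arbitrarily small error, on the quadrant $\mathbb R^2_+$. This yields the exact form of both bounds in (1). In particular, neither term in $\Delta$ can be removed.

In Section 4, we prove that $x_\infty$ always depends on $x_0$ with the modulus $o(1/|\log\delta|)$, and that the modulus is linear if the Hessian is Lipschitz continuous on bounded sets. Section 5 shows that, without such extra regularity, the logarithmic modulus is optimal as soon as $\mu L>4$.

## 2. Lyapunov Functionals

In this section and in all the proofs, we replace $\phi$ by $\mu(\phi-\min_C\phi)$. Thus, $\mu=1$ and $\min_C\phi=0$, while errors and Lipschitz constants are multiplied by $\mu$. Along a trajectory, set

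$$f=\phi(x),\qquad v=\dot x,\qquad g=\nabla\phi(x),\qquad b=-\langle g+v,v\rangle.$$

Since $x+v=P_C(x-g)$, we have

$$\langle g+v,x+v-z\rangle\le0,\qquad\forall z\in C. \tag{2}$$

The choice $z=x$ shows that $b\ge0$. By the chain rule, (2), and convexity,

$$\dot f=-|v|^2-b,\qquad \phi(x)-\phi(z)+\langle v,x-z\rangle\le b,\quad\forall z\in C. \tag{3}$$

Placing the origin at a point $x^*\in S$, we recover inequalities (5) and (8) of Ref. 2:

$$\dot f\le-|v|^2, \tag{4}$$

$$\dot f+f\le-|v|^2-\langle x,v\rangle. \tag{5}$$

In particular, $f$ and $f+|x|^2/2$ are nonincreasing, and $f$ and $|v|^2$ are integrable on $\mathbb R_+$.

**Lemma 2.1.** Let $0\le c<\pi$ and $p(t)=\tan((c-t)/2)$. Then, on $[0,c]$,

$$\frac d{dt}\Big[e^t\Big(f+\frac p2|x|^2\Big)\Big]\le-e^t\Big|v+\frac{1-p}2x\Big|^2. \tag{6}$$

**Proof.** We have $p+\dot p=-(1-p)^2/2$. The left side of (6), divided by $e^t$, is therefore

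$$\dot f+f+p\langle x,v\rangle-(1-p)^2|x|^2/4.$$

It remains to apply (5). $\square$

**Lemma 2.2.** Let $0\le\tau\le T$, $\sigma=T-\tau$, and $m\ge1+\sqrt{1+\sigma^2}$. Then,

$$f(T)\le\frac{m-\sigma}{m+\sigma}f(\tau)+\frac{\sigma}{(m+\sigma)^2}|x(\tau)|^2. \tag{7}$$

**Proof.** On $[\tau,T]$, put $d=T-t$, $q=m+d$, and $\alpha=(m-d)/q$. Then,

$$\dot\alpha=\frac{2m}{q^2}>0,\qquad\alpha-\dot\alpha=\frac{m^2-2m-d^2}{q^2}\ge0,\qquad (d/q^2)'=-\frac{\alpha}{q^2}.$$

Adding (4) and (5) with the weights $\alpha-\dot\alpha$ and $\dot\alpha$ gives $(\alpha f)'\le-\alpha|v|^2-\dot\alpha\langle x,v\rangle$. Hence,

$$\big(\alpha f+d\,|x|^2/q^2\big)'\le-\alpha|v+x/q|^2, \tag{8}$$

and (7) follows by integration. $\square$

## 3. Exact Rate of Convergence

**3.1. Worst-Case Error.** For $\mu,R,\Delta,T>0$, let $W_\mu(R,\Delta,T)$ be the supremum of $\phi(x(T))-\min_C\phi$ over all $H,C,\phi$ satisfying $(\mathscr H)$ and all $x_0\in C$ such that

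$$\operatorname{dist}(x_0,S)\le R,\qquad\phi(x_0)-\min_C\phi\le\Delta.$$

With an angle $\psi\in[0,\arctan T]$ we associate the time $\tau=T-\tan\psi$. We call $\psi$ *admissible* if $\tau+\psi<\pi$, and then set

$$B_\psi=e^{-\tau}\,\frac{\cos\psi}{1+\sin\psi}\Big[\Delta+\frac{R^2}{2\mu}\tan\frac{\tau+\psi}2\Big].$$

**Theorem 3.1.** The worst-case error is given as follows:

(i) If $R^2/(\mu\Delta)\ge1+T+\sqrt{1+T^2}$, then $W_\mu(R,\Delta,T)=\Delta-\mu\Delta^2T/R^2$.

(ii) Otherwise, $W_\mu(R,\Delta,T)=\min\{B_\psi:\psi\text{ admissible}\}$.

The supremum is unchanged if one requires that $H=\mathbb R^2$, $C=\mathbb R_+^2$, and that $\phi$ be $\mathscr C^\infty$, with a globally Lipschitz gradient and a unique minimizer over $C$.

The lower bound rests on the following lemma. Its idea is that a very small coordinate, decaying like $e^{-t}$, can store part of the initial error and spend it on steering the other coordinate.

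**Lemma 3.1.** Let $r:[0,T]\to(0,+\infty)$ be concave, $\mathscr C^1$, and piecewise $\mathscr C^2$, with $r+\dot r>0$ and $a:=-\dot r(T)>0$. For $\beta\ge0$, set

$$F(t)=-r(t)\dot r(t)+e^{-t}\Big[\beta+\int_t^Te^sr(s)|\ddot r(s)|\,ds\Big]. \tag{9}$$

There exist convex $\mathscr C^\infty$ functions $\phi_\epsilon$ on $\mathbb R^2$, with Lipschitz gradients, vanishing at $0$ and positive elsewhere on $C=\mathbb R_+^2$, with the following property. The trajectories $x_\epsilon$ starting at $(r(0),\epsilon)$, with $\mu=1$, satisfy

$$x_\epsilon\to(r,0),\qquad\phi_\epsilon(x_\epsilon)\to F,\qquad\text{uniformly on }[0,T],\text{ as }\epsilon\to0^+.$$

**Proof.** Fix a convex $\mathscr C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,+\infty)$. Put $\chi_\epsilon=\epsilon\chi(\cdot/\epsilon)$ and

$$\phi_\epsilon(\xi,w)=a\xi+\Big(\epsilon+\frac\beta\epsilon\Big)w+\int_0^T|\ddot r(s)|\,\chi_\epsilon\Big(e^sr(s)\frac w\epsilon-\xi\Big)ds.$$

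This function has the required convexity, regularity, and sign. Since $\partial_w\phi_\epsilon\ge\epsilon$, the trajectory is $(\xi(t),\epsilon e^{-t})$, where

$$\dot\xi=Z_\epsilon(t,\xi):=\max\Big\{-\xi,\,-a+\int_0^T|\ddot r(s)|\,\chi_\epsilon'(e^{s-t}r(s)-\xi)\,ds\Big\}.$$

The function $e^sr(s)$ is strictly increasing, and $\int_t^T|\ddot r|=\dot r(t)+a$. Consequently, $Z_\epsilon(t,r(t))$ converges boundedly to $\max\{-r(t),\dot r(t)\}=\dot r(t)$. Since $Z_\epsilon$ is nonincreasing in $\xi$,

$$\max_{[0,T]}|\xi-r|\le\int_0^T|Z_\epsilon(t,r(t))-\dot r(t)|\,dt\to0.$$

Finally, $\chi_\epsilon$ tends uniformly to the positive part. Thus, $\phi_\epsilon(x_\epsilon(t))$ tends uniformly to

$$ar(t)+\beta e^{-t}+\int_t^T|\ddot r(s)|\,(e^{s-t}r(s)-r(t))\,ds=F(t).\qquad\square$$

**Proof of Theorem 3.1.**

(a) Upper Bounds. In case (i), apply (7) with $\tau=0$ and $m=R^2/\Delta-T$. This gives $f(T)\le\Delta-\Delta^2T/R^2$.

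Next, let $\psi$ be admissible, and take $\sigma=\tan\psi$ and $m=1+1/\cos\psi$. Then,

$$m^2-\sigma^2=2m,\qquad\frac\sigma m=\tan\frac\psi2,\qquad\frac{m-\sigma}{m+\sigma}=\frac{\cos\psi}{1+\sin\psi}, \tag{10}$$

so that (7) becomes

$$f(T)\le\frac{\cos\psi}{1+\sin\psi}\Big[f(\tau)+\frac12\tan\frac\psi2\,|x(\tau)|^2\Big].$$

Lemma 2.1, applied on $[0,\tau]$ with $c=\tau+\psi$, yields $f(T)\le B_\psi$.

(b) Lower Bound in Case (i). If $r$ and $F$ are as in Lemma 3.1, then

$$W_1(r(0),F(0),T)\ge F(T). \tag{11}$$

Indeed, for $0<\vartheta<1$, the function $\vartheta^2\phi_\epsilon(\cdot/\vartheta)$ has the trajectory $\vartheta x_\epsilon$, which meets both initial constraints when $\epsilon$ is small. It suffices to let $\epsilon\to0$ and then $\vartheta\to1$.

In case (i), take $r(t)=R-\Delta t/R$ and $\beta=0$. The hypotheses of Lemma 3.1 hold because $R^2/\Delta>T+1$. We get $F(0)=\Delta$ and $F(T)=\Delta-\Delta^2T/R^2$.

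(c) Extremal Curves in Case (ii). Let $\psi$ be admissible, and keep $c,\sigma,m$ from (a) and $p,q$ from Section 2. Define

$$r(t)=R\,e^{-t/2}\,\frac{\cos((c-t)/2)}{\cos(c/2)},\qquad0\le t\le\tau,$$

and continue $r$ on $[\tau,T]$ along the tangent to this expression at $\tau$. On the first interval,

$$\dot r=-(1-p)r/2,\qquad\ddot r=-pr/2\le0,\qquad r+\dot r>0.$$

We have $p(\tau)=\sigma/m<1$, so $a=-\dot r(\tau)>0$. By (10), $r(\tau)/a=2m/(m-\sigma)=m+\sigma$. Therefore, $r=aq$ on $[\tau,T]$, where $q\ge2$. Lemma 3.1 applies. We take $\beta=0$ if $\psi>0$, and allow any $\beta\ge0$ if $\psi=0$.

Differentiating (9) gives $\dot F+F=-\dot r^2-r\dot r$. On $(\tau,T)$, we also have $F=ar$, so that $\dot F=-\dot r^2$. Moreover, with $x=r$, the square in (6) vanishes on $(0,\tau)$ and the square in (8) vanishes on $(\tau,T)$. The computations of (a) are thus equalities for the pair $(f,x)=(F,r)$, and

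$$F(0)=\Delta\ \Longrightarrow\ F(T)=B_\psi. \tag{12}$$

(d) Choice of the Parameters. On $(0,\tau)$, we have $e^sr|\ddot r|=R^2\sin(c-s)/(2+2\cos c)$. Hence,

$$F(0)=\beta+\frac{R^2}2\cdot\frac{1+\cos\psi-\sin c}{1+\cos c}.$$

For $\psi=\arctan T$, we have $\tau=0$ and

$$F(0)=aR=R^2/(1+T+\sqrt{1+T^2})<\Delta.$$

When $\psi$ decreases, $c=T+\psi-\tan\psi$ increases. If $T\ge\pi$, then $c$ approaches $\pi$ and $F(0)\to+\infty$. If $T<\pi$, then $\psi$ reaches $0$, after which we can increase $\beta$ without bound. In both cases, continuity provides parameters with $F(0)=\Delta$. Together with (a), (11), and (12), this proves (ii). $\square$

**3.2. Large Stepsizes.** For bounded $C$, the formal limit of (CGP) as $\mu\to+\infty$ is the continuous conditional gradient method, whose error is at most $e^{-t}\Delta$. The worst case of (CGP) follows this rate up to the time $\pi$, and no further.

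**Corollary 3.1.** The function $\mu\mapsto W_\mu(R,\Delta,T)$ is nonincreasing. Its limit as $\mu\to+\infty$ is

$$W_\infty=\begin{cases}e^{-T}\Delta,&T\le\pi,\\[4pt] e^{\psi-\pi}\dfrac{\cos\psi}{1+\sin\psi}\,\Delta,&T>\pi,\end{cases}$$

where $\psi\in(0,\pi/2)$ solves $\tan\psi-\psi=T-\pi$. One has $W_\infty>e^{-T}\Delta$ for $T>\pi$, and $W_\infty\sim e^{-\pi/2}\Delta/(2T)$ as $T\to+\infty$.

**Proof.** By definition, $W_\mu$ is nondecreasing in $R$. By Theorem 3.1, it depends on $R$ and $\mu$ only through $R^2/\mu$. It is therefore nonincreasing in $\mu$, and its limit is the infimum over admissible angles of

$$\Delta\,e^{\tan\psi-T}\cos\psi/(1+\sin\psi).$$

The logarithmic derivative of this expression is $(1-\cos\psi)/\cos^2\psi$, which is positive for $\psi>0$. The infimum is thus the value at the left endpoint of the admissible interval. Finally, this endpoint satisfies $\psi\to\pi/2$ and $T\cos\psi\to1$ as $T\to+\infty$. $\square$

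The second estimate in (1) can also be made exact.

**Corollary 3.2.** Define $D>0$ by

$$D^2=\min_{0\le\tau<\pi/2}e^{-\tau}\big[2\mu\Delta+R^2\tan(\pi/4+\tau/2)\big].$$

Under $(\mathscr H)$, if $x^*\in S$, $|x_0-x^*|\le R$, and $\phi(x_0)-\min_C\phi\le\Delta$, then $|x(t)-x^*|\le D$ for all $t\ge0$. No smaller number has this property. Moreover,

$$\lim_{T\to+\infty}T\,W_\mu(R,\Delta,T)=D^2/(4\mu).$$

**Proof.** Let $\tau$ achieve the minimum, and apply Lemma 2.1 with $c=\tau+\pi/2$. The function $e^tp(t)$ is nonincreasing and $p(\tau)=1$. Hence, $|x|\le D$ on $[0,\tau]$, and $2f(\tau)+|x(\tau)|^2\le D^2$. Since $2f+|x|^2$ is nonincreasing, the bound persists for $t\ge\tau$.

Now let $T\to+\infty$, so that case (ii) of Theorem 3.1 applies. Admissible angles have $0\le\tau<\pi$. Hence, $\psi\to\pi/2$ and $2T\cos\psi/(1+\sin\psi)\to1$, uniformly in $\tau$. It follows that $4TB_\psi$ converges to the function minimized in the definition of $D^2$, locally uniformly for $\tau\in[0,\pi/2)$. It tends to $+\infty$ along admissible sequences with $\liminf\tau\ge\pi/2$. Therefore, $4TW_1\to D^2$.

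For large $T$, the extremal curve has $W_1=F(T)=a^2m$. Thus,

$$r(\tau)^2=W_1(m+\sigma)^2/m\sim4TW_1\to D^2.$$

Lemma 3.1 and the rescaling used for (11) show that $D$ is optimal. $\square$

In particular, $D^2\ge2e^{-\pi/2}\mu\Delta$, however small $R$ may be. The functions of Lemma 3.1 have large curvature, but the saturation in $\mu$ also occurs when the curvature is prescribed.

**Proposition 3.1.** Let $\mu L>2$, $R>0$, and $T\ge1$. There exist a convex function on $\mathbb R^2$ with $L$-Lipschitz gradient, whose only minimizer over $C=\mathbb R^2_+$ is $0$, and a point $x_0\in C$ with $|x_0|=R$, such that

$$\phi(x_0)-\phi(0)\le\frac{LR^2}2,\qquad\phi(x(T))-\phi(0)\ge\frac{(L-2/\mu)R^2}{4e^2T}.$$

**Proof.** Set $k=\sqrt{L-2}$, $a=kR/(2eT)$, $x_0=(0,R)$, and

$$\phi(\xi,w)=\tfrac12(kw-\xi)_+^2+\tfrac12w^2+a\xi.$$

Since $\partial_w\phi\ge w$, we have $w=Re^{-t}$. Also, $\dot\xi\ge(kw-\xi)_+-a$. This gives first $\xi(1)\ge kR/e-a$, and then $\xi(T)\ge kR/e-aT$. Hence, $f(T)\ge a\xi(T)\ge k^2R^2/(4e^2T)$. The other assertions are immediate. $\square$

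**Remark 3.1.** The upper bounds of this section use only (4) and (5), almost everywhere. By the chain rule of Ref. 2, Lemma 6.2, they also hold for the solutions of the nonsmooth system constructed in Ref. 2, Theorem 6.1, when $S\ne\emptyset$. Allowing those problems does not change the worst case.

## 4. Dependence on the Initial Condition

Fix $x_0\in C$, and write $\tilde x$ for the trajectory starting at another point $\tilde x_0$. Set

$$\Omega(\delta)=\sup\{|x_\infty-\tilde x_\infty|:\ \tilde x_0\in C,\ |\tilde x_0-x_0|\le\delta\}.$$

**Theorem 4.1.** Under $(\mathscr H)$, the following statements hold:

(i) For every $\mu>0$, $\Omega(\delta)=o(1/|\log\delta|)$ as $\delta\to0$.

(ii) Let $\nabla\phi$ be $L$-Lipschitz on $H$. If $\mu L\le4$, then $\Omega(\delta)\le\delta$. If $\mu L>4$, then

$$|x(t)-\tilde x(t)|\le e^{\lambda t}|x_0-\tilde x_0|,\qquad\lambda=\frac{(\mu L-4)^2}{8(\mu L-2)}. \tag{13}$$

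(iii) If $\phi$ is $\mathscr C^2$ and $\nabla^2\phi$ is Lipschitz continuous on bounded sets, then $\Omega(\delta)=O(\delta)$ as $\delta\to0$, for every $\mu>0$.

The first assertion of (ii) follows from Ref. 11; we include its short proof. Part (i) uses the regularized gap function of Fukushima (Ref. 12).

**Proof.** By weak lower semicontinuity of the norm, a bound on $z=x-\tilde x$ that is uniform in time also bounds $|x_\infty-\tilde x_\infty|$.

(i) Set
$$G(x)=\tfrac12|\nabla\phi(x)|^2-\tfrac12\operatorname{dist}(x-\nabla\phi(x),C)^2.$$
Along a trajectory, $G(x)=b+|v|^2/2$, so that $0\le G(x)\le-\dot f$. The function $t\mapsto g(t)$ is locally Lipschitz, and $\langle\dot g,v\rangle\ge0$ a.e. by monotonicity of $\nabla\phi$. Hence,

$$(d/dt)G(x)=\langle g,\dot g\rangle+\langle g+v,v-\dot g\rangle=-b-\langle\dot g,v\rangle\le-b. \tag{14}$$

Since $f$ is nonincreasing and integrable, $f(t)=o(1/t)$. Since $G(x(t))$ is nonincreasing, $(t/2)G(x(t))\le f(t/2)$. Thus, $G(x(t))=o(1/t^2)$.

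Apply the inequality in (3) to each trajectory, with the other one as test point, and add. We get $\langle\dot z,z\rangle\le b+\tilde b$. By (14),

$$|z(t)|^2\le|z(s)|^2+2G(x(s))+2G(\tilde x(s)),\qquad t\ge s.$$

By (1), the trajectories with $|\tilde x_0-x_0|\le1$ remain in a common ball. Let $\Lambda>0$ be a Lipschitz constant on this ball for both $G$ and the vector field. For $\delta<1$, take $s=|\log\delta|/(2\Lambda)$. The Gronwall lemma gives $|z|\le\sqrt\delta$ on $[0,s]$, and so

$$\sup_{t\ge0}|z(t)|^2\le\delta+2\Lambda\sqrt\delta+4G(x(s))=o(1/|\log\delta|^2).$$

(ii) Put $\zeta=g-\tilde g$. Two applications of (2) give

$$\langle\zeta+\dot z,z+\dot z\rangle\le0, \tag{15}$$

whence $\langle z,\dot z\rangle\le|\zeta|^2/4-\langle\zeta,z\rangle$. The Baillon–Haddad theorem (Ref. 13) states that $|\zeta|^2\le L\langle\zeta,z\rangle$. This settles the case $L\le4$.

Let $L>4$ and $u=z-\zeta$. The Baillon–Haddad inequality becomes

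$$(L-2)\langle u,z\rangle\le(L-1)|z|^2-|u|^2.$$

Since $P_C$ is firmly nonexpansive, $|z+\dot z-u/2|\le|u|/2$. Therefore,

$$\langle z,\dot z\rangle\le\frac{(L-1)|z|^2-|u|^2}{2(L-2)}+\frac{|u||z|}2-|z|^2\le\lambda|z|^2,$$

as is seen by maximizing with respect to $|u|$.

(iii) Write $\zeta=Az$, where $A=\int_0^1\nabla^2\phi(\tilde x+\vartheta z)\,d\vartheta$. Let $M$ solve $\dot M=2(A-M)$ with $M(0)=A(0)$. Both operators are selfadjoint and nonnegative. By (15), the function $E=|z|^2+\langle Mz,z\rangle$ satisfies

$$\tfrac12\dot E\le-|\dot z|^2+\langle(M-A)z,\dot z\rangle-\langle Mz,z\rangle\le\tfrac14\|A-M\|^2E.$$

Let $\Lambda'$ be a Lipschitz constant of $\nabla^2\phi$ on the ball used in (i). For $s\le t$, we have $\|A(t)-A(s)\|\le\Lambda'\int_s^t(|v|+|\tilde v|)$. Variation of constants then gives

$$\|A(t)-M(t)\|\le\Lambda'\int_0^te^{-2(t-s)}(|v(s)|+|\tilde v(s)|)\,ds.$$

By (4) and the Young inequality, $\|A-M\|$ is bounded in $L^2(0,+\infty)$, uniformly for $\delta\le1$. The Gronwall lemma gives $\sup_tE(t)=O(\delta^2)$. $\square$

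## 5. Optimality of the Logarithmic Modulus

**Theorem 5.1.** Let $\mu L>4$, and let $\omega:(0,1)\to(0,+\infty)$ satisfy $\omega(\delta)=o(1/|\log\delta|)$ as $\delta\to0$. There exist an intersection $C$ of two closed half-spaces of $\mathbb R^3$, a function $\phi$ satisfying $(\mathscr H)$ with $L$-Lipschitz gradient, and a point $x_0$ on the edge of $C$, such that

$$\limsup_{\delta\to0}\Omega(\delta)/\omega(\delta)=+\infty.$$

In particular, the limit point need not depend on the initial point in a Hölder continuous way, for any exponent.

The reference trajectory runs along the edge of a wedge. Its neighbors are pushed alternately against the two faces, which drives them away from the edge. Destabilization by switching is classical in control theory (Ref. 14), and Attia and Koren (Ref. 15) have used varying curvature to separate the iterates of accelerated gradient descent. Smoothed maxima of affine functions are a standard source of lower bounds; see Ref. 16.

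**5.1. Switching in a Wedge.** Recall that $\mu=1$, so that $L>4$. Define $\theta\in(0,\pi/3)$ by $\cos\theta=L/(2L-4)$, and set

$$K=\{y\in\mathbb R^2:|y_2|\le y_1\tan\theta\},\qquad C=\mathbb R\times K,$$

$$e_1=(1,0),\qquad d_\pm=(\cos\theta,\pm\sin\theta),\qquad n_\pm=\frac{d_\pm-e_1}{|d_\pm-e_1|},$$

$$X_\pm(y)=P_K(y-L\langle n_\pm,y\rangle n_\pm)-y.$$

**Lemma 5.1.** Let $0<\gamma<\lambda$, with $\lambda$ as in (13). There is a cone $Q=\{|y_2|\le\eta y_1\}\subset K$, with $\eta>0$, such that the following holds for all sufficiently small $h>0$. Let $y\in\mathscr C^1([0,t_1];\mathbb R^2)$ satisfy $|t_1-2h|\le h^2$, $y(0)\in Q$, $|\dot y|\le L|y|$, and

$$\dot y=X_+(y)\ \text{ on }[h^2,h-h^2],\qquad\dot y=X_-(y)\ \text{ on }[h+h^2,2h-h^2].$$

Then, $y(t_1)\in Q$ and $|y(t_1)|\ge e^{2\gamma h}|y(0)|$.

**Proof.** We have $\langle n_\pm,d_\pm\rangle n_\pm=-\langle n_\pm,e_1\rangle n_\pm=(d_\pm-e_1)/2$. Hence,

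$$e_1-L\langle n_\pm,e_1\rangle n_\pm=(L/4)d_\pm+(L/2-1)(\cos\theta\,d_\pm-e_1).$$

The last vector is an outer normal to the face $\mathbb R_+d_\pm$, and both coefficients are positive. Near this point, $P_K$ is therefore the orthogonal projection onto $\mathbb Rd_\pm$. By homogeneity, for small $\eta$ and $y\in Q$,

$$X_\pm(y)=\big[(L/4)y_1\mp(L/2-1)\sin\theta\,y_2\big]d_\pm-y.$$

The mean of these two fields is

$$\bar X(y)=(\lambda y_1,-\nu y_2),\qquad\nu=1+(L/2-1)\sin^2\theta.$$

Decrease $\eta$ so that $\langle\bar X(y),y\rangle\ge\frac12(\gamma+\lambda)|y|^2$ on $Q$. The fields $X_\pm$ are Lipschitz, and $y(t)-y(0)=O(h)|y(0)|$. Thus,

$$y(t_1)=y(0)+2h\bar X(y(0))+O(h^2)|y(0)|,$$

with a constant depending only on $L$. It follows that

$$\eta y_1(t_1)-|y_2(t_1)|\ge[2h(\lambda+\nu)\eta-O(h^2)]\,y_1(0),$$

$$|y(t_1)|\ge[1+(\gamma+\lambda)h-O(h^2)]\,|y(0)|.$$

Both conclusions hold for small $h$. $\square$

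**5.2. A Family of Convex Functions.** Consider a sequence of *cells* $j=0,1,\ldots$, each having a speed $v_j>0$, a duration $h_j>0$, a weight $w_j\ge0$, and a unit vector $n_j\in\mathbb R^2$. Assume that the speeds decrease strictly to $0$, that $\sum v_jh_j<+\infty$, and that

$$w_0=0,\qquad w_j\le\min\{v_{j-1}-v_j,\ v_j-v_{j+1}\},\quad j\ge1. \tag{16}$$

Put $p_j=\sum_{i<j}v_ih_i$, $p_\infty=\lim p_j$, and

$$I_j=[p_j,p_{j+1}],\qquad J_j=[s_j^-,s_j^+]=I_j-v_j/L.$$

Consecutive intervals $J_j,J_{j+1}$ are separated by a gap of length $(v_j-v_{j+1})/L$.

Let $\ell$ be the convex function on $\mathbb R$ which has slope $-v_j$ on $I_j$, has slope $-v_0$ on $\mathbb R_-$, and vanishes on $[p_\infty,+\infty)$. Let $\ell_j$ be the affine function that agrees with it on $I_j$. For $(s,y)\in\mathbb R\times\mathbb R^2$, define

$$\Psi(s,y)=\sup_j\big[\ell_j(s)+w_j|\langle n_j,y\rangle|\big],\qquad\phi(x)=\min_{x'\in\mathbb R^3}\Big[\Psi(x')+\frac L2|x-x'|^2\Big].$$

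The function $\Psi$ is convex and Lipschitz. Its Moreau envelope $\phi$ is convex, has an $L$-Lipschitz gradient, and satisfies (Ref. 3)

$$g=\nabla\phi(x)\iff g\in\partial\Psi(x-g/L). \tag{17}$$

Let $-u$ be the derivative of the corresponding envelope of $\ell$. Then, $u$ is nonincreasing, $u=v_j$ on $J_j$, and the proximal map $p(s)=s+u(s)/L$ is nondecreasing.

**Lemma 5.2.** At a point $(s,y)\in C$, the velocity $(\dot s,\dot y)$ of (CGP) has the following properties:

(i) $\dot s\ge0$, $|\dot s-u(s)|\le L|y|$, and $|\dot y|\le L|y|$.

(ii) If $s_j^-+|y|\le s\le s_j^+-|y|$, $L|y|\le w_j$, and $n_j=n_\pm$, then $\dot y=X_\pm(y)$.

(iii) Let $j'\in\{j,j+1\}$ and $w_j=w_{j'}=0$. If $|y|$ does not exceed the lengths of $J_j$ and $J_{j'}$, and $s_j^-+|y|\le s\le s_{j'}^+-|y|$, then $(\dot s,\dot y)=(u(s),0)$.

(iv) If $s>p_j+|y|$, then $|\dot y|\le\kappa_j\dot s$, where $\kappa_j=\sup_{i\ge j}w_i/v_i$.

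(v) If $s\ge p_\infty+|y|$, then $(s,y)\in S$ and the velocity vanishes.

**Proof.** We have $\dot s=-\partial_s\phi$ and, since $y\in K$, $|\dot y|\le|\nabla_y\phi|$. Also, $\Psi(s,y)\ge\ell(s)=\Psi(s,0)\ge0$. By (16), $\ell(p)-\ell_i(p)\ge w_i\operatorname{dist}(p,I_i)$ for every $p\in\mathbb R$. Hence,

$$\ell_i(p)+w_i|\langle n_i,y\rangle|\le\ell(p),\qquad\text{if }w_i=0\text{ or }\operatorname{dist}(p,I_i)\ge|y|. \tag{18}$$

Under the hypothesis of (v), this gives $\Psi(s,y)=0$. Thus, $(s,y)$ is a global minimizer of $\phi$, which proves (v).

Whenever $\Psi(p(s),y)=\ell(p(s))$, the vector $(-u(s),0)$ is a subgradient of $\Psi$ at $(p(s),y)$, and so equals $\nabla\phi(s,y)$ by (17). In the situation of (iii), $p(s)$ lies in $[p_j+|y|,p_{j'+1}-|y|]$, so this equality follows from (18). It also holds for $y=0$. The two estimates in (i) then follow from the Lipschitz property of $\nabla\phi$, while $\dot s\ge0$ because $\Psi$ is nonincreasing in $s$.

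For (ii), let $g=(-v_j,L\langle n_j,y\rangle n_j)$ and $(p,y')=(s,y)-g/L$. Then, $\langle n_j,y'\rangle=0$ and $|y'|\le|y|$. By (18), the $j$th term attains the supremum defining $\Psi(p,y')$. Since $L|y|\le w_j$, the vector $g$ is a subgradient of that term. Thus, $g=\nabla\phi(s,y)$.

For (iv), let $g=(g_s,g_y)=\nabla\phi(s,y)$ and $(p,y')=(s,y)-g/L$. We have $p\ge s$. Also, $|y'|\le|y|$, because the proximal map of $\Psi$ is nonexpansive and preserves the axis $y=0$. By (18), the terms with $i<j$ can be omitted from $\Psi$ near $(p,y')$. The remaining terms are nonincreasing in every direction $(\kappa_j,z)$ with $|z|\le1$. Therefore, $\kappa_jg_s+|g_y|\le0$. $\square$

**5.3. Proof of Theorem 5.1.** Fix $\gamma,Q,h$ as in Lemma 5.1, with $e^{3Lh}\le2$, and put $q=e^{2\gamma h}$.

(a) Choice of the Cells. We group the cells into successive stages $k=1,2,\ldots$. Given a small $\epsilon_1\in(0,1/8)$ and integers $1\le N_1<N_2<\cdots$, to be chosen later, set

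$$V_k=\frac{2^{-k}}{2N_k+2},\qquad\rho_k=\epsilon_kV_k,\qquad\epsilon_{k+1}=\frac{\rho_k}{16L}.$$

These three sequences are decreasing. We describe one stage, omitting the index $k$.

The stage begins and ends with an *idle* cell, of weight $0$ and duration $1$. In between, there are $N$ *cycles*. Cycle $m$ consists of two cells of duration $h$ and weight $2L\rho q^{m-N}$, with the vectors $n_+$ and $n_-$ in this order. The first speed of the stage is $V$. Between two consecutive cells of the stage, the speed drops by the larger of their weights.

The total drop is at most $8L\epsilon V/(1-q^{-1})$. For small $\epsilon_1$, all the speeds of stage $k$ therefore exceed $V_k/2\ge V_{k+1}$. The assumptions of Section 5.2 hold, with $p_\infty\le\sum2^{-k}=1$. By Lemma 5.2(v), $\phi$ satisfies $(\mathscr H)$.

(b) Crossing a Cycle. Number the cells of the stage $(0),\ldots,(2N+1)$, and set

$$\sigma_0=s_{(0)}^+-\rho,\qquad\sigma_m=s_{(2m)}^+\ \ (0<m<N),\qquad\sigma_N=s_{(2N+1)}^-+\rho.$$

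Start a trajectory at $(\sigma_{m-1},y)$, with $y\in Q$ and $|y|\le\rho q^{m-N}$. By Lemma 5.2(i), $|y(t)|\le2\rho q^{m-N}$ for $t\le3h$. During this time, $\dot s=V(1+O(\epsilon))$ as long as $s\le\sigma_m$. Here and below, the constants depend only on $L,h,q$.

Up to errors $O(\epsilon V)$ in the endpoints, the two intervals $J_j$ of the cycle are

$$\sigma_{m-1}+[0,hV]\quad\text{and}\quad\sigma_{m-1}+[hV,2hV],$$

and $\sigma_m=\sigma_{m-1}+2hV+O(\epsilon V)$. The trajectory thus reaches $s=\sigma_m$ at a time $t_1=2h+O(\epsilon)$. By Lemma 5.2(ii), it meets the hypotheses of Lemma 5.1 once $\epsilon_1$ is small enough. We fix such an $\epsilon_1$; it does not depend on the $N_k$.

The passage map $y\mapsto y(t_1)$ is continuous, since the crossing is transversal. It fixes $0$, takes its values in $Q$, and multiplies norms by at least $q$.

By Lemma 5.2(iii), a trajectory with $|y|\le\rho_{k+1}$ travels from the last section $\sigma_N$ of stage $k$ to the first section $\sigma_0$ of stage $k+1$ with $y$ unchanged.

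(c) Amplification. Let $x_0=(\sigma_0,0)$, where $\sigma_0$ belongs to the first stage. Its trajectory stays on the edge $y=0$.

Fix $k$, number the cycles of the first $k$ stages $l=1,\ldots,M$, and put $r_l=\rho_kq^{l-M}$. Since the $\rho_i$ decrease, the passage map of cycle $l$ is defined on $\{y\in Q:|y|\le r_l\}$. Let $Y_l(\delta)$ be the value of $y$ after $l$ cycles for the trajectory starting at $x_0+(0,\delta e_1)$.

We claim that, for each $l$, there is $\delta_l\in(0,r_0]$ such that $Y_l$ is defined, continuous, and $Q$-valued on $[0,\delta_l]$, with $|Y_l|\le r_l$ there and $|Y_l(\delta_l)|=r_l$. For $l=0$, take $\delta_0=r_0$. If the claim holds for $l<M$, then (b) shows that $Y_{l+1}$ is defined, continuous, and $Q$-valued on $[0,\delta_l]$, with

$$Y_{l+1}(0)=0,\qquad|Y_{l+1}(\delta_l)|\ge qr_l=r_{l+1}.$$

We take for $\delta_{l+1}$ the first point at which $|Y_{l+1}|=r_{l+1}$.

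Consequently, some feasible trajectory, starting within $r_0\le q^{-N_k}$ of $x_0$, reaches the last section of stage $k$ with $|y|=\rho_k$.

(d) Persistence of the Separation. Let $j$ be the last cell of stage $k$. By Lemma 5.2(iii), this trajectory keeps $y$ constant until a time $t_2$ at which

$$s(t_2)=s_j^+-\rho_k\ge p_j+3V_k/8-\rho_k>p_j+2\rho_k.$$

A nonconstant trajectory cannot meet an equilibrium, so $s<p_\infty+|y|$ by Lemma 5.2(v). As long as $|y|\le2\rho_k$, we thus have $s(t)-s(t_2)\le1$, and Lemma 5.2(iv) applies. Since $\kappa_j\le4L\epsilon_{k+1}=\rho_k/4$, it yields

$$|y(t)-y(t_2)|\le\rho_k/4.$$

By continuity, this estimate holds for all $t\ge t_2$. Passing to the limit gives

$$\Omega(q^{-N_k})\ge\frac{\rho_k}2=\frac{2^{-k}\epsilon_k}{4N_k+4}.$$

The number $\epsilon_k$ depends only on the preceding stages, and $N\omega(q^{-N})\to0$ as $N\to+\infty$. We can therefore choose the $N_k$ successively so that $\Omega(q^{-N_k})\ge k\,\omega(q^{-N_k})$. $\square$

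**Remark 5.1.** The exponent in (13) is also optimal. In the first stage, a small initial separation is multiplied by at least $e^{2\gamma hN_1}$ within a time at most $(2h+h^2)N_1$. We may take $\gamma$ close to $\lambda$, then $h$ small, and then $N_1$ arbitrarily large. Hence, for $\mu L>4$, the factor $e^{\lambda t}$ cannot be replaced by $ce^{\lambda't}$ with $\lambda'<\lambda$ and $c$ depending only on $\mu$ and $L$.
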